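\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cX{\mathcal{X}}
\def\cD{\mathcal{D}}
\def\cT{\mathcal{T}}
\def\ad{\alpha_{\rm d}}
\def\ac{\alpha_{\rm c}}
\def\zc{z_{\rm c}}
\def\zv{z_{\rm v}}

\title{The largest gap between the dynamic and condensation transitions
in unbiased random constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cavity method predicts two transitions inside the satisfiable phase
of a random constraint satisfaction problem. Point-to-set correlations
appear at a constraint density $\ad$, and the solutions condense at a
density $\ac$. We determine how far apart these points can be. We allow
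any finite alphabet and independent random constraints of any arity $k$,
provided that no single constraint biases one of its variables. Here
$\ad$ is the tree reconstruction threshold, and $\ac$ is the point where
the entropy of balanced solutions drops below its replica symmetric
value.

We prove that $\ac\le k\,\ad$, and give for every $k\ge2$ examples whose
ratio is arbitrarily close to $k$. The factor two known for graph
coloring is thus the largest possible for unbiased pairwise constraints.
For Boolean variables and hard unbiased constraints, the largest ratio is
$k/(\log k+O(\log\log k))$, and XORSAT attains this form.

The proof needs none of the convexity assumptions of the interpolation
method. It bounds the complexity of the dominant clusters by following
one cluster while the instance grows.
\end{abstract}

\noindent
An instance of a constraint satisfaction problem (CSP) has $N$ variables
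$x=(x_1,\dots,x_N)$, with values in an alphabet $\cX$ of size $q\ge2$,
and a list of constraints. Constraint $a$ consists of a scope
$\partial a$, which is an ordered tuple of $k\ge2$ distinct variables,
and a function $\psi_a:\cX^k\to[0,\infty)$. When $Z>0$, the instance $G$
defines the measure
\begin{equation}
\mu_G(x)=\frac1Z\prod_a\psi_a(x_{\partial a}),\qquad
Z=\sum_x\prod_a\psi_a(x_{\partial a}).
\end{equation}
A constraint is \emph{hard} if its function takes a single nonzero value.
If all constraints are hard, $\mu_G$ is uniform on the solutions.

An \emph{ensemble} is a finitely supported law for a random function
$\psi$. In a random instance of density $\alpha$, each scope carries an
independent Poisson number of constraints, of mean $\alpha N^{1-k}$, and
their functions are independent copies of $\psi$. There are about
$\alpha N$ constraints in all. We may take the law of $\psi$ to be
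invariant under permutations of the arguments, and we scale each function
to have average one. Our standing assumption is that the ensemble is
\emph{unbiased}: every function in its support satisfies
\begin{equation}\label{eq:unbiased}
q^{-(k-1)}\sum_{x\in\cX^k:\,x_j=s}\psi(x)=1
\qquad\text{for all $j\le k$ and $s\in\cX$.}
\end{equation}
This class contains
\begin{enumerate}
\item[$(i)$] coloring of Erd\H os--R\'enyi graphs and hypergraphs,
not-all-equal satisfiability (NAE-SAT), and linear equations (XORSAT);
\item[$(ii)$] their positive temperature versions, and the interactions
of stochastic block models with equal community sizes and equal expected
degrees, whether assortative or not.
\end{enumerate}
Ordinary $k$-SAT does not satisfy \eqref{eq:unbiased} and is not covered.

\subsection*{Two transitions and the distance between them}

Krzakala, Montanari, Ricci-Tersenghi, Semerjian and Zdeborov\'a
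\cite{KMRSZ} distinguished a dynamic transition, where $\mu_G$ is
predicted to split into exponentially many clusters, from a condensation
transition, where a few clusters take over. They computed the first from
a reconstruction problem on a tree (see also \cite{MM}), and we use this
as the definition.

In the tree, each variable has a Poisson$(k\alpha)$ number of child
constraints, each with $k-1$ child variables and an independent copy of
$\psi$. The root takes a uniform value. If a variable has value $s$, the
children in each of its constraints take values $(x_2,\dots,x_k)$ with
probability $q^{-(k-1)}\psi(s,x_2,\dots,x_k)$. We call this the
\emph{broadcast tree}. Let $\eta^\ell$ be the conditional law of the root
value given the tree and the values at depth at least $\ell$. This is a
reverse martingale, with a limit $\eta^\infty$. \emph{Reconstruction}
holds if $\eta^\infty$ is not almost surely uniform, and $\ad$ is the
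infimum of the densities at which it holds.

Condensation is detected by the entropy. With our scaling, the replica
symmetric prediction is $Z=q^Ne^{o(N)}$. Let $Z_\epsilon$ be the
contribution to $Z$ of the \emph{balanced} assignments, in which every
symbol has frequency within $\epsilon$ of $1/q$. A density is
\emph{condensed} if, for some $\epsilon>0$,
\begin{equation}\label{eq:condensed}
Z_\epsilon\le q^Ne^{-\epsilon N}\qquad\text{with high probability (whp)},
\end{equation}
and $\ac$ is the infimum of the condensed densities. The restriction to
balanced assignments only discards ferromagnetic phases. Suppose that
$\E\sum_x\psi(x)\prod_j\rho(x_j)\le1$ for every law $\rho$ on $\cX$, as
in all the examples $(i)$. Then $q^{-N}\E(Z-Z_\epsilon)$ is exponentially
small, and $Z_\epsilon$ can be replaced by $Z$. This is the usual entropy
criterion for condensation \cite{BCHRV,CKPZ}.

The expansions in \cite{KMRSZ} give $\ac/\ad\to2$ for coloring with many
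colors, and $\ac/\ad\sim k\log2/\log k$ for $k$-SAT with large $k$. Could
other constraints give a much wider clustered phase?

Earlier work has mostly located the two points model by model. For
coloring the ratio two follows from \cite{Sly,BCHRV}. Montanari, Restrepo
and Tetali \cite{MRT} treated a family of Boolean problems, including
NAE-SAT, under conditions on their Fourier coefficients. They found
reconstruction and satisfiability thresholds that differ by a factor of
order $k/\log k$. Cavity estimates for hypergraph coloring \cite{GDSZ}
give a ratio tending to $k$ as $q$ grows. Sharper results for particular
Boolean models appeared recently \cite{WYYZ,Gu}.

The closest general results are those of \cite{CKPZ,CEJKK,CKM}, which
give a variational formula for $\ac$. Their upper bound on $\ac$ comes
from interpolation. Besides \eqref{eq:unbiased}, it requires a convexity
hypothesis called POS, which fails already for assortative block models.
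For those models the mutual information is known under uniqueness
conditions on belief propagation fixed points \cite{GP}, and the
Hamilton--Jacobi bound of \cite{DM} goes in the direction opposite to the
one needed here. We know of no earlier bound on $\ac/\ad$ that is uniform
over ensembles.

The next section states the results and explains where the factor $k$
comes from. The proofs are in the last section.

\section*{Results and discussion}

Our main result is a lower bound on the dynamic threshold in terms of the
condensation threshold. It does not depend on the alphabet or on the
constraints.

\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] If an unbiased ensemble of arity $k$ has reconstruction at
density $\alpha$, then every density $\beta\ge k\alpha$ is condensed. In
particular,
\[
\ac\le k\,\ad .
\]
\item[(b)] For every $\epsilon>0$ there is an unbiased ensemble of hard
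constraints of arity $k$ with $0<\ad<\infty$ and
$\ac\ge(k-\epsilon)\,\ad$.
\end{enumerate}
\end{theorem}

The examples in (b) have large alphabets. With two symbols the largest
ratio is smaller by a logarithm.

\begin{theorem}\label{thm:boolean}
For all sufficiently large $k$, every unbiased ensemble of hard
constraints of arity $k$ with $q=2$ satisfies
\[
\ac\le\frac{k}{\log k-2\log\log k-5}\;\ad .
\]
Random $k$-XORSAT has $\ac/\ad\ge k/(\log k+\log\log k+O(1))$.
\end{theorem}

The thresholds of XORSAT are known \cite{MRZ,PS}. What is new in
Theorem~\ref{thm:boolean} is that no ensemble in the class does
asymptotically better. The two ratios found in \cite{KMRSZ} therefore
leave little room. That of coloring is optimal among unbiased pairwise
problems. That of $k$-SAT, which NAE-SAT shares at leading order, is
$\log2$ times the Boolean optimum.

\subsection*{The complexity and its rate of decrease}

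Both upper bounds follow from one inequality. Fix $\alpha$, and let
$\pi^\ell$ and $\pi$ be the laws of $\eta^\ell$ and $\eta^\infty$. Take
independent messages $\eta_j,\eta_{a,j}$ with law $\pi$, independent
functions $\psi,\psi_a$, and a Poisson$(k\alpha)$ variable $l$. Set
\begin{equation}
\zc=\sum_x\psi(x)\prod_{j=1}^k\eta_j(x_j),\quad
\nu_a(s)=\sum_{x:\,x_1=s}\psi_a(x)\prod_{j=2}^k\eta_{a,j}(x_j),\quad
\zv=\frac1q\sum_s\prod_{a=1}^l\nu_a(s).
\end{equation}
These variables have mean one. Define
\begin{equation}\label{eq:Sigma}
A=\E[\zc\log\zc]\ge0,\qquad V=\E[\zv\log\zv]\ge0,\qquad
\Sigma=(k-1)\alpha A-V .
\end{equation}
In the cavity method, $\Sigma$ is the complexity at Parisi parameter one,
written $\Sigma(s_*)$ in \cite{KMRSZ}.

Let $Q_\beta$ be the law of the random instance at density $\beta$. A
\emph{planted pair} $(x,G)$ is obtained by drawing $x$ uniformly and then
multiplying the Poisson rate of each possible constraint $a$ by
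$\psi_a(x_{\partial a})$. Let $P_\beta$ be the law of the planted
instance, and let $D$ denote relative entropy.

\begin{theorem}\label{thm:KL}
For every unbiased ensemble and all $\beta\ge\alpha>0$, with $A,V,\Sigma$
evaluated at density $\alpha$,
\begin{equation}\label{eq:KL}
\liminf_{N\to\infty}\frac1N D(P_\beta\|Q_\beta)\;\ge\;
(\beta-\alpha)A-\Sigma\;=\;V+(\beta-k\alpha)A .
\end{equation}
If the right side is positive, then $\beta$ is condensed, and some test
distinguishes $P_\beta$ from $Q_\beta$ with exponentially small error.
\end{theorem}

Informally, there are at most $e^{N\Sigma}$ dominant clusters at density
$\alpha$, and each further constraint lowers the logarithm of their
number by at least $A$. Since $\Sigma\le(k-1)\alpha A$, they are used up
after $(k-1)\alpha N$ further constraints.

The case $\beta=\alpha$ says that a negative complexity implies
condensation. The criterion used in \cite{KMRSZ} to compute $\ac$ thus
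gives a rigorous upper bound for every unbiased ensemble. Under the
hypotheses of \cite{CKPZ}, this case is contained in their formula, and
\eqref{eq:KL} can also be derived from that formula by taking $\pi$ as
trial law. Most of the work below is needed to do without those
hypotheses.

\subsection*{Correlations among finitely many variables}

In \cite{KMRSZ} the uncondensed phase is also characterized by the
asymptotic independence of finitely many random variables, a weaker
property than non-reconstruction. At positive temperature we obtain a
converse, at the price of a factor $k$ in the density.

\begin{corollary}\label{cor:corr}
Consider an unbiased ensemble of strictly positive functions. Suppose
that at every density $\beta\le k\alpha$ the marginal of $\mu_G$ on $k$
uniformly random variables tends to the uniform law on $\cX^k$, in
expected total variation. Then there is no reconstruction at density
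$\alpha$.
\end{corollary}

When a symmetry makes the one-variable marginals uniform, as in Potts
models, the hypothesis is the factorization condition of \cite{KMRSZ} for
$k$ variables.

\subsection*{Implications for inference and algorithms}

For $k=2$, planted instances include the stochastic block models with
equal community sizes and equal expected degrees. By the proof of
Theorem~\ref{thm:main}(a), every such model can be distinguished from an
Erd\H os--R\'enyi graph once its average degree exceeds twice its tree
reconstruction threshold. This holds for every such connectivity matrix.
Explicit detection bounds for the fully symmetric model are in
\cite{BMNN}. Our test is not claimed to be efficient.

Sampling algorithms now reach the non-reconstruction regime in some
models, for instance coloring \cite{GZ}. In an unbiased ensemble, any
algorithm that works up to $\ad$ covers at least a fraction $1/k$ of the
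interval $[0,\ac]$.

\section*{Planted instances, cluster labels and proofs}

We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information,
and put $I_0=\E\,q^{-k}\sum_x\psi(x)\log\psi(x)$. Constants may depend on
the ensemble and on the densities, except in the proof of
Theorem~\ref{thm:boolean} and in the asymptotics of the examples.

\subsection*{Preliminaries}

Since $\eta^\infty$ is a posterior, its law given the root value $s$ is
$\pi_s(d\eta)=q\,\eta(s)\,\pi(d\eta)$. We regard $s\mapsto\pi_s$ as a
channel. Almost surely, $\eta^\infty$ gives positive mass to the true
value. We can therefore pass to the limit in the belief propagation (BP)
recursion: the root message is proportional to $\prod_a\nu_a(s)$,
computed from the messages of its children.

We use the standard local convergence of planted pairs. The fixed-radius
neighborhoods of finitely many uniformly random variables, with their
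functions and values, converge to independent broadcast trees. This
follows by breadth-first exploration, since by \eqref{eq:unbiased} a
variable meets constraints at rate $k\alpha+o(1)$ whatever its value. The
same holds with independent marks on variables and constraints.
Neighborhood sizes have bounded second moments. Hence a set containing a
small expected fraction of the variables has a fixed-radius neighborhood
with the same property.

The following identity gives the effect of adding constraints. Let $x$ be
uniform and let $\cD$ be discrete data coupled with $x$. Let $Q_K$ be the
law of a Poisson family of constraints, of mean size $m$, whose functions
are independent copies of $\psi$. Given $(x,\cD)$, draw $K$ with the rates
of $Q_K$ multiplied by $\psi_a(x_{\partial a})$. Then
$\E D(P_{K|x}\|Q_K)=mI_0$, and expanding $I(x;K\,|\,\cD)$ gives
\begin{equation}\label{eq:add}
H(x\,|\,\cD,K)=H(x\,|\,\cD)-mI_0+D(P_{\cD,K}\,\|\,P_\cD\otimes Q_K).
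\end{equation}
In particular, for a planted pair at density $\beta$,
\begin{equation}\label{eq:DH}
D(P_\beta\|Q_\beta)=H(x\,|\,G)-N\log q+\beta NI_0+O(1).
\end{equation}

Call an ensemble \emph{neutral} if $\E\psi(x)=1$ for every $x\in\cX^k$.
In that case the scopes of a planted instance are independent of $x$, and
the law of $x$ given $G$ is exactly $\mu_G$. We first prove \eqref{eq:KL}
for neutral unbiased ensembles, and then remove neutrality.

\subsection*{Cluster labels}

We do not define clusters as sets. We work with side information from
which their BP messages can be recovered.

Let $(x,G)$ be planted at density $\alpha$. A \emph{cavity} is a pair
$(i,a)$, where $i$ is a variable and $a$ is either a constraint
containing $i$ or the symbol $\emptyset$. Let $\eta^\ell_{i\to a}(x,G)$
be the law of variable $i$ under $\mu_{G\setminus a}$, conditioned on
agreeing with $x$ at all variables at distance at least $\ell$ from $i$
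in $G\setminus a$. We omit $a$ when $a=\emptyset$. For random families of
messages, write
\[
\|\eta-\eta'\|_N=\frac1N\,\E\sum_{(i,a)}|\eta_{i\to a}-\eta'_{i\to a}|,
\]
where $|\cdot|$ is the Euclidean norm. By local convergence,
$\|\eta^\ell-\eta^{\ell'}\|_N$ tends to
$(1+k\alpha)\E|\eta^\ell-\eta^{\ell'}|$, computed on the tree.

A \emph{label} is a sequence $Y=(Y_N)$ of discrete random variables, each
coupled with the planted pair of size $N$, such that
\begin{equation}\label{eq:label}
\lim_{\ell\to\infty}\limsup_{N\to\infty}\;
\inf_{\hat\eta}\|\hat\eta-\eta^\ell\|_N=0 .
\end{equation}
The infimum is over families of messages that are functions of $(G,Y)$.
For example, $Y=x$ is a label. Letting $\ell$ grow slowly enough with
$N$, we obtain for any label a single family $\hat\eta(G,Y)$ with
\begin{equation}\label{eq:hat}
\lim_{\ell\to\infty}\limsup_{N\to\infty}\|\hat\eta-\eta^\ell\|_N=0 .
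\end{equation}
It follows that the empirical law of the pairs $(x_i,\hat\eta_i)$
converges in probability to the law $\eta(s)\pi(d\eta)$ of the root value
and root message.

\begin{lemma}\label{lem:add}
Let $Y$ be a label.
\begin{enumerate}
\item[(a)] Plant on $x$ a fresh instance $K$ of density $\gamma$. Then
\[
H(x\,|\,G,K,Y)\ge H(x\,|\,G,Y)-\gamma N(I_0-A)-o(N).
\]
\item[(b)] Let $N'=(1+\delta)N+O(1)$ with $0<\delta<1$. Extend $x$ to
$x^+\in\cX^{N'}$ by fresh uniform values. Extend $G$ to $G^+$ by planting
constraints at rate $\alpha N^{1-k}$ on all scopes that contain a new
variable. Then
\[
H(x^+\,|\,G^+,Y)\ge H(x\,|\,G,Y)
+\delta N\big(\log q-k\alpha I_0+V-O(\delta)\big)-o(N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{eq:add} with $\cD=(G,Y)$. If $K$ is split into parts that
are independent under $Q_K$, the last term of \eqref{eq:add} is at least
the sum of the corresponding terms for the parts. We bound each of these
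by data processing and the weak lower semicontinuity of relative entropy.

(a) Split $K$ at random into $N$ parts of mean size $\gamma+o(1)$. For
one part, record only the function of each constraint and the messages
$\hat\eta_i$ of its $k$ variables. Under $P_\cD\otimes Q_K$, this record
converges to a Poisson process of intensity
$\gamma\,{\rm Law}(\psi)\otimes\pi^{\otimes k}$. Under the true law, it
converges to the Poisson process whose intensity is multiplied by $\zc$.
The relative entropy of the two limits is
$\gamma\E[\zc\log\zc-\zc+1]=\gamma A$.

(b) Here $H(x^+|\cD)=H(x|\cD)+(N'-N)\log q$, and
$m=k\alpha\delta N(1+O(\delta))+O(1)$. For each new variable $v$, take as
one part the constraints whose only new variable is $v$. Reorder their
arguments to put $v$ first, and record their functions and the messages
$\hat\eta_i$ of their old variables. Under the reference law, the record
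converges to a Poisson process of intensity
$k\alpha\,{\rm Law}(\psi)\otimes\pi^{\otimes(k-1)}$. Under the true law
given $x^+_v=s$, the limiting intensity is multiplied by $\nu(s)$, which
has mean one. Averaging over $s$, the likelihood ratio of the two limits
is $\zv$. Each new variable thus contributes at least $V-o(1)$.
\end{proof}

\subsection*{Following a cluster while the instance grows}

The main step is to find labels that reveal little beyond the messages.

\begin{proposition}\label{prop:label}
For a neutral unbiased ensemble, let
\[
s^*=\sup_Y\;\liminf_{N\to\infty}\frac1N H(x\,|\,G,Y),
\]
where the supremum is over labels. Then $s^*\ge\log q-\alpha I_0-\Sigma$.
\end{proposition}

We add variables and then delete constraints to restore the density, as
in the scheme of Aizenman, Sims and Starr \cite{ASS}. For planted models
that scheme usually bounds the conditional entropy from above
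\cite{CKPZ}. Carrying a label through it gives a bound from below.

\begin{proof}
Fix a label $Y$, an integer $R\ge1$ and a small $\delta>0$. We construct
a new label $Y'$. Let $(x',G')$ be planted at density $\alpha$ on $N'$
variables. Call the first $N=\lfloor N'/(1+\delta)\rfloor$ of them
\emph{old}.

\medskip\noindent\emph{Step 1: construction.}
Draw an independent Poisson family $\cT$ of scopes, at rate
$\alpha(N^{1-k}-N'^{1-k})$ per scope. Its mean size is
$(k-1)\alpha\delta N(1+O(\delta))+O(1)$. To each occurrence of a variable
in $\cT$, associate the ball of variables within distance $R$ of it in
$G'$. A scope of $\cT$ is \emph{good} if each of its $k$ balls is
disjoint from all the other balls. The expected number of scopes that are
not good is $O_R(\delta^2)N+o(N)$. Let $B$ be the set of variables at
distance less than $R$ from a variable of a good scope.

Obtain $x^+$ from $x'$ by resampling the values in $B$ from
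$\mu_{G'}(\,\cdot\,|\,x'_{B^c})$. Given $(G',\cT)$, the assignment $x'$
has law $\mu_{G'}$. Hence $(x^+,G',\cT)$ has the same law as
$(x',G',\cT)$.

Give each $t\in\cT$ a function $\psi_t$, drawn from the law of $\psi$
reweighted by $\psi(x^+_t)$. This is a probability law by neutrality.
Call the resulting family of constraints $\Delta$, and put
$G^+=G'\cup\Delta$. Then $G^+$ is planted on $x^+$ at rate
$\alpha N^{1-k}$, and $G'$ is an independent thinning of $G^+$.

The restriction $(x,G)$ of $(x^+,G^+)$ to the old variables is a planted
pair of size $N$ and density $\alpha$. Draw $Y$ from its conditional law
given $(x,G)$, using fresh randomness, and set $Y'=(\Delta,Y)$.

\medskip\noindent\emph{Step 2: $(G',Y')$ determines the messages of $x^+$ in $G'$.}
Fix $\ell\ge1$ and a cavity $(i,a)$ of $G'$ whose neighborhood in $G^+$
is a tree. We build a grafted tree rooted at $i$.
\begin{itemize}
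\item Its first $\ell$ generations are those of $G'\setminus a$.
\item At a variable $j$ of depth $\ell$, attach every constraint $c$ of
$G^+$ that contains $j$, is not its parent, and has only old variables
apart from $j$.
\item Below each child $u$ of such a constraint $c$, continue in
$G\setminus c$.
\end{itemize}
In the local limit, every variable has a Poisson$(k\alpha)$ number of
child constraints. At depth $\ell$ this holds whether or not $j$ is old.
So the grafted tree, with the values $x^+$, is a broadcast tree of
density $\alpha$.

Run BP from depth $\ell+1$ to the root, with inputs
$\eta^r_{u\to c}(x,G)$, read as $\eta^r_u(x,G)$ when $c\notin G$. Call
the output $\zeta^r_{i\to a}$. It is the posterior of the root given
depth $\ell+1+r$ of the grafted tree, while $\eta^\ell_{i\to a}(x^+,G')$
is the posterior given depth $\ell$ of the same tree. Therefore
\begin{equation}\label{eq:graft}
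\lim_{r\to\infty}\lim_{N'\to\infty}\|\zeta^r-\eta^\ell(x^+,G')\|_{N'}
=(1+k\alpha)\,\E|\eta^\infty-\eta^\ell| .
\end{equation}

Let $\hat\zeta$ be the output of the same computation with the inputs
$\hat\eta(G,Y)$ of \eqref{eq:hat}. Outputs are taken uniform whenever they
are undefined. Then $\hat\zeta$ is a function of $(G',Y')$.

The BP output is a ratio of multilinear functions of the inputs. For the
limiting inputs on the tree, the denominator is almost surely positive,
because the true assignment contributes a positive term. So, outside an
arbitrarily small expected fraction of cavities, the computation has
bounded size and its denominator is bounded below, for all large $r$ and
then large $N'$. On those cavities it is uniformly continuous near its
inputs. By \eqref{eq:hat}, and because small sets have small
neighborhoods,
\[
\lim_{r\to\infty}\limsup_{N'\to\infty}\|\hat\zeta-\zeta^r\|_{N'}=0 .
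\]
The right side of \eqref{eq:graft} tends to zero as $\ell\to\infty$.
Hence $Y'$ is a label for $(x^+,G')$.

\medskip\noindent\emph{Step 3: resampling does not change the messages.}
Fix a cavity $(i,a)$ with a tree-like neighborhood, and work in
$G'\setminus a$. Let $\Lambda$ consist of the variables at distance less
than $\ell$ from $i$, together with the connected components of $B$ that
come within distance $\ell$ of $i$. These components have diameter at
most $2R-2$. So all of $\Lambda$ is at distance less than $\ell+2R$ from
$i$, and the outer boundary of $\Lambda$ avoids $B$. Consequently the
conditional law $\eta^\Lambda$ of variable $i$, given the values outside
$\Lambda$, is the same for $x'$ and for $x^+$.

The set $\Lambda$ is determined by a bounded neighborhood in
$G'\cup\cT$, and $\cT$ is independent of $(x',G')$. In the local limit,
conditionally on the graph, $\eta^\ell$, $\eta^\Lambda$ and
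$\eta^{\ell+2R}$ are therefore successive terms of a reverse martingale.
Thus
\[
\E|\eta^\ell-\eta^\Lambda|^2\le\E|\eta^\ell-\eta^{\ell+2R}|^2\to0
\qquad(\ell\to\infty).
\]
The same holds for $x^+$, by the equality in law in Step 1. Hence
\[
\lim_{\ell\to\infty}\limsup_{N'\to\infty}
\|\eta^\ell(x',G')-\eta^\ell(x^+,G')\|_{N'}=0,
\]
and $Y'$ is also a label for $(x',G')$.

\medskip\noindent\emph{Step 4: entropy.}
The thinning is independent of $(x^+,Y)$ given $G^+$, so
\begin{equation}\label{eq:thin}
H(x^+\,|\,G',Y')=H(x^+\,|\,G^+,Y).
\end{equation}
Put $W=(G',\cT,x'_{B^c})$. The set $B$ is determined by $(G',Y')$, and
$x'_{B^c}=x^+_{B^c}$. Given $W$, the block $x'_B$ is independent of
$(x^+_B,Y')$ and has the same law as $x^+_B$. The chain rule gives
\begin{align}
H(x'\,|\,G',Y')-H(x^+\,|\,G',Y')
&=H(x^+_B\,|\,W)-H(x^+_B\,|\,W,Y')\notag\\
&\ge I(x^+_B;\Delta\,|\,W).\label{eq:gain}
\end{align}
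Given $W$, the resampled balls are independent, and the center $i$ of
each has law $\eta^R_i(x',G')$. Scopes that are not good avoid $B$. So
the last mutual information is the expected sum, over good scopes $t$, of
$g(\eta^R_{t_1},\dots,\eta^R_{t_k})$, where
\[
g(\eta_1,\dots,\eta_k)=\E_\psi\Big[\sum_x\psi(x)\log\psi(x)\prod_j\eta_j(x_j)
-\zc\log\zc\Big].
\]
This function is bounded and continuous. Its mean under
$(\pi^R)^{\otimes k}$ is $I_0-A_R$, where $A_R$ is defined like $A$ with
$\pi^R$ in place of $\pi$. Sum over all of $\cT$, which is independent of
$(x',G')$, and subtract the scopes that are not good. We get
\begin{equation}\label{eq:gain2}
I(x^+_B;\Delta\,|\,W)\ge(k-1)\alpha\delta N(I_0-A_R)-O_R(\delta^2)N-o(N).
\end{equation}

Combine Lemma~\ref{lem:add}(b) with \eqref{eq:thin}--\eqref{eq:gain2}.
Since $Y'$ is a label and the constants do not depend on $Y$, taking the
supremum over $Y$ yields
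\[
(1+\delta)s^*\ge s^*+\delta\big[\log q-\alpha I_0+V-(k-1)\alpha A_R\big]
-O_R(\delta^2).
\]
Note that $0\le s^*\le\log q$. Subtract $s^*$, divide by $\delta$, and
let $\delta\to0$. Finally let $R\to\infty$, so that $A_R\to A$.
\end{proof}

\subsection*{From the planted entropy to condensation}

\begin{proof}[Proof of \eqref{eq:KL}]
Suppose first that the ensemble is neutral. Write a planted instance of
density $\beta$ as $G\cup K$, with densities $\alpha$ and $\beta-\alpha$.
For any label $Y$ of $(x,G)$, we have $H(x|G\cup K)\ge H(x|G,K,Y)$. By
Lemma~\ref{lem:add}(a) and Proposition~\ref{prop:label},
\[
\liminf_N\frac1NH(x\,|\,G\cup K)\ge\log q-\beta I_0+(\beta-\alpha)A-\Sigma .
\]
Now apply \eqref{eq:DH}.

For a general unbiased ensemble, take $L$ large and define the weak
constraint $\psi_0(x)=1+(1-\E\psi(x))/L$. It is positive and unbiased.
The ensemble that uses $\psi_0$ with probability $L/(1+L)$, and $\psi$
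otherwise, is neutral. We apply the result to it at densities
$(1+L)\alpha$ and $(1+L)\beta$, and mark its quantities by a subscript
$L$.

Given $x$, the weak constraints have relative entropy $O(N/L)$ with
respect to their unplanted law. By the chain rule and convexity, removing
them lowers the relative entropy of the instance by at most that amount.
Hence
\begin{equation}\label{eq:L}
\liminf_N\frac1ND(P_\beta\|Q_\beta)\ge V_L+(\beta-k\alpha)(1+L)A_L-O(1/L).
\end{equation}
Let $A(\rho)$ denote $\E[\zc\log\zc]$ for the original ensemble with
messages of law $\rho$. For a weak constraint, $\zc=1+O(1/L)$ has mean
one, so $(1+L)A_L=A(\pi_L)+O(1/L)$.

The original broadcast tree is a subtree of the new one. So the channel
$\pi$ can be simulated from $\pi_L$, and $\pi_L$ from $\pi_L^\ell$. Both
$A$ and $V$ are relative entropies, as seen in the proof of
Lemma~\ref{lem:add}. Data processing therefore gives
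\[
V_L\ge V,\qquad A\le A(\pi_L)\le A(\pi^\ell_L).
\]
In the recursion for $\pi_L^\ell$, the product of the weak factors
$\nu_a(s)$ at a variable has mean one and second moment $e^{O(1/L)}$. By
induction on $\ell$, $\pi^\ell_L\to\pi^\ell$ weakly as $L\to\infty$.
Since $A(\pi^\ell)\to A$, we conclude that $A(\pi_L)\to A$. Let
$L\to\infty$ in \eqref{eq:L}.
\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:KL}. It is a
version of the familiar comparison between planted and random instances
\cite{AC,BCHRV,CKPZ}.

\begin{lemma}\label{lem:test}
If $\liminf D(P_\beta\|Q_\beta)/N>0$, then some test distinguishes
$P_\beta$ from $Q_\beta$ with exponentially small error, and $\beta$ is
condensed.
\end{lemma}

\begin{proof}
Superpose on the instance an independent unplanted instance of small
density $\gamma$. Call the resulting laws $\tilde P$ and $\tilde Q$. Under
the unplanted law, each constraint of the union is an added one
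independently, with probability $\gamma/(\beta+\gamma)$. Apply the chain
rule, and bound the relative entropy of these marks by their cross
entropy. This gives
\[
D(P_\beta\|Q_\beta)\le D(\tilde P\|\tilde Q)
+N\gamma\big(1+\log(1+\beta/\gamma)\big).
\]
So we can fix $\gamma,c>0$ with $D(\tilde P\|\tilde Q)\ge2cN$ for large
$N$.

The law $\tilde P$ is planted with the strictly positive weights
$(\beta\psi+\gamma)/(\beta+\gamma)$. Thus $F=\log(d\tilde P/d\tilde Q)$
changes by $O(1)$ when one constraint is added or removed. Also
$\E[F|x]$ changes by $O(1)$ when one coordinate of $x$ changes. The
bounded differences inequality and a Poisson tail bound give
$\tilde P(F<cN)\le e^{-\Omega(N)}$. Markov's inequality gives
$\tilde Q(F\ge cN)\le e^{-cN}$. This is the required test.

Let $f=dP_\beta/dQ_\beta$. The two errors of any test add up to at least
$\E_{Q_\beta}\min(f,1)$. Hence, for some $c'>0$, $f\le e^{-c'N}$ whp
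under $Q_\beta$. Finally,
\[
f=q^{-N}\sum_xe^{-U(x)}\prod_a\psi_a(x_{\partial a}),
\]
where $U(x)$ is the mean number of constraints planted on $x$ minus the
unplanted mean. On balanced assignments, $U(x)\le C\epsilon N+O(1)$.
Therefore $Z_\epsilon\le q^Nf\,e^{C\epsilon N+O(1)}$, which gives
\eqref{eq:condensed} for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:KL} and $A\ge0$, it suffices to show that
reconstruction implies $V>0$. If $V=0$, then $\zv=1$ almost surely. The
cases $l=1$ and $l=2$ give $q^{-1}\sum_s\nu(s)=1$ and
$q^{-1}\sum_s\nu(s)\nu'(s)=1$ for all $\nu,\nu'$ in the support of the
law of $\nu_1$. Taking $\nu'=\nu$ shows that $\nu\equiv1$. By the BP
recursion, $\eta^\infty$ is then uniform.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:corr}]
The derivative of $N^{-1}\E\log Z$ with respect to the density is
$(1+o(1))\,\E\log\sum_x\mu_G(x)\psi(x_t)$, for a uniformly random scope
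$t$. It is bounded, and by hypothesis it tends to zero at each density up
to $k\alpha$. So $\E\log Z=N\log q+o(N)$ at density $k\alpha$. By bounded
differences, $Z=q^Ne^{o(N)}$ whp.

The hypothesis also makes the symbol frequencies concentrate at $1/q$
under $\mu_G$. Thus $Z_\epsilon\ge Z/2$ whp for every $\epsilon>0$. The
density $k\alpha$ is then not condensed, and Theorem~\ref{thm:main}(a)
applies.
\end{proof}

\subsection*{Boolean variables}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:boolean}]
Suppose reconstruction holds at $\alpha$, so that $I_0>0$. Put
$u=k\alpha I_0/\log2$. By \eqref{eq:DH} and Lemma~\ref{lem:test},
\[
\ac\le\frac{\log2}{I_0}=\frac{k\alpha}{u}.
\]
It is therefore enough to show that
\begin{equation}\label{eq:usmall}
u<\log k-2\log\log k-5
\end{equation}
implies $\ac\le k\alpha/\log k$.

Draw $\psi$. Then draw $(x_1,\dots,x_k)$ with probability
$2^{-k}\psi(x)$, and draw $\eta_j\sim\pi_{x_j}$ independently. Mutual
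informations among these variables are conditional on $\psi$. For
$0\le j<k$, define
\[
c_j=I(x_1;x_2,\dots,x_{j+1}),\qquad
d_j=I(\eta_1;\eta_2,\dots,\eta_{j+1}),\qquad d=d_{k-1}.
\]
Both sequences are nondecreasing. By \eqref{eq:unbiased}, permutation
invariance and the chain rule, $\sum_jc_j=I_0$ and $\sum_jd_j=A$.

\medskip\noindent\emph{A lower bound on $d$.}
Let $m=\eta_1(1)-\eta_1(0)$. Let $m'$ be the corresponding bias of $x_1$
given $(\psi,\eta_2,\dots,\eta_k)$. Put $v=\E m^2$ and $v'=\E m'^2$.
Reconstruction means $v>0$.

The information that an observation gives about a uniform bit is the mean
of $\phi$ at its bias, where
\[
\phi(b)=\tfrac12\big[(1+b)\log(1+b)+(1-b)\log(1-b)\big],
\qquad b^2/2\le\phi(b)\le b^2 .
\]
The root message combines a Poisson$(k\alpha)$ number of conditionally
independent observations, each distributed as
$(\psi,\eta_2,\dots,\eta_k)$. Subadditivity of information gives
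$v/2\le k\alpha v'$.

The joint law of $\eta_1$ and such an observation has density $1+mm'$
with respect to the product of their laws. Since
$(1+z)\log(1+z)\ge z+z^2/3$ on $[-1,1]$,
\begin{equation}\label{eq:dlow}
d\ge\frac{vv'}3\ge\frac{v^2}{6k\alpha}>0 .
\end{equation}

\medskip\noindent\emph{A refinement of the factor $k$.}
Condition on $l$ in the relative entropy $V$, and use superadditivity
over the $l$ constraints. Each contributes $d_0+\dots+d_{k-2}=A-d$, so
$V\ge k\alpha(A-d)$. The right side of \eqref{eq:KL} is then at least
$\beta A-k\alpha d$. Since $kd\ge A$, Theorem~\ref{thm:KL} gives
\begin{equation}\label{eq:refined}
\ac\le k\alpha\,d/A .
\end{equation}
It remains to prove $A\ge d\log k$. We do so by showing that $d_j$ varies
slowly.

\medskip\noindent\emph{Comparison with erasures.}
Given its other variables, a hard Boolean constraint either forces $x_1$
or gives equal weight to both values. The forcing probability $p$ does
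not depend on the value of $x_1$, and $p\log2=c_{k-1}\le I_0$. Thus
$\pi^1$ is an erasure channel with erasure probability
$\omega=e^{-k\alpha p}\ge e^{-u}$. The channel $\pi$ can be simulated
from it.

Let $J\sim{\rm Bin}(k-2,\omega)$ count the erasures among
$x_3,\dots,x_k$. Monotonicity gives $c_{k-1-J}\le I_0/(J+1)$, so
\begin{equation}\label{eq:erase}
I(x_1;x_2,\eta_3,\dots,\eta_k)\le\E\,c_{k-1-J}\le\frac{I_0}{(k-1)\omega}.
\end{equation}

\medskip\noindent\emph{Contraction.}
We use a strong data processing inequality of the kind surveyed in
\cite{PW}. An input of bias $b$ to the channel $\pi$ gives the output law
$(1+bm)\pi$. Relative entropies between inputs are Bregman divergences of
$\phi$. Those between outputs are Bregman divergences of
$\Phi(b)=\E_\pi[(1+bm)\log(1+bm)]$. We have
\[
\Phi''(b)=\E_\pi\frac{m^2}{1+bm}\le\frac{2v}{1-b^2}=2v\,\phi''(b).
\]
So the channel multiplies relative entropy by at most $2v$, whatever the
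inputs. The same then holds for mutual information and for conditional
mutual information. Apply this first to $\eta_{j+1}$ and then to
$\eta_1$:
\begin{align*}
d_j-d_{j-1}&=I(\eta_1;\eta_{j+1}\,|\,\eta_2,\dots,\eta_j)
\le2v\,I(\eta_1;x_{j+1},\eta_2,\dots,\eta_j)\\
&\le4v^2\,I(x_1;x_{j+1},\eta_2,\dots,\eta_j).
\end{align*}
By \eqref{eq:erase}, \eqref{eq:dlow} and \eqref{eq:usmall},
\[
d_j-d_{j-1}\le\frac{48\,\alpha I_0}{\omega}\,d
\le\frac{34\,ue^u}{k}\,d\le\frac{d}{4\log k}.
\]
Hence $d_{k-1-j}\ge d/2$ for $0\le j\le2\log k$, and $A\ge d\log k$.
Together with \eqref{eq:refined}, this proves the claim. Taking the
infimum over $\alpha$ finishes the proof.
\end{proof}

\subsection*{Ensembles that approach the bounds}

One family proves both Theorem~\ref{thm:main}(b) and the last assertion
of Theorem~\ref{thm:boolean}. Let $\cX=\mathbb F_2^r$ and $q=2^r$. Each
constraint is one scalar equation
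\[
\langle a_1,x_1\rangle+\dots+\langle a_k,x_k\rangle=b ,
\]
where the $a_j$ are independent uniform nonzero vectors and $b$ is a
uniform bit. The function $\psi$ is twice the indicator of the equation.
The ensemble is hard, unbiased and neutral. For $r=1$ it is $k$-XORSAT.

\medskip\noindent\emph{Reconstruction.}
We have $\ad>0$, because the tree is finite at small densities. Let
$y_\ell$ be the probability that the values at depth $\ell$ determine the
root, so that $y_0=1$. By linearity this event does not depend on the
values. The constraints whose children are all determined reveal a
Poisson$(k\alpha y_\ell^{k-1})$ number of independent uniform nonzero
linear forms of the root. Any $n$ such forms fail to span with
probability at most $2^{r-n}$.

Fix $k$ and $\epsilon>0$, and set $k\alpha=(1+\epsilon)r$. Choose
$\tau>0$ with $(1+\epsilon)(1-\tau)^{k-1}>1$. For large $r$,
$y_\ell\ge1-\tau$ implies $y_{\ell+1}\ge1-\tau$. Hence
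\begin{equation}\label{eq:ex1}
\ad\le(1+o(1))\,r/k\qquad(r\to\infty).
\end{equation}
For $r=1$ we have $y_{\ell+1}\ge1-\exp(-k\alpha y_\ell^{k-1})$. The same
induction works with $\tau=1/(k\log k)$, provided
$k\alpha(1-1/\log k)\ge\log(k\log k)$. Hence
\begin{equation}\label{eq:ex2}
k\,\ad\le\log k+\log\log k+O(1)\qquad(r=1,\ k\to\infty).
\end{equation}

\medskip\noindent\emph{Absence of condensation.}
Let two independent uniform assignments agree on a fraction $t$ of the
variables, and write $t=(1+(q-1)w)/q$. For $\xi\ne0$, the mean of
$(-1)^{\langle a_j,\xi\rangle}$ is $-1/(q-1)$. So, given the number $M$
of constraints,
\[
\E[Z\,|\,M]=q^N,\qquad
\E[Z^2\,|\,M]=q^{2N}\,\E\big(1+w^k+O(1/N)\big)^M .
\]
Let $\kappa(w)$ be the relative entropy of Bernoulli$(t)$ with respect to
Bernoulli$(1/q)$, and put
\[
\alpha_2=\inf_{w\ne0}\frac{\kappa(w)}{\log(1+|w|^k)},
\qquad -\frac1{q-1}\le w\le1 .
\]
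If $\alpha<\alpha_1<\alpha_2$, then $M\le\alpha_1N$ whp. On this event,
\[
q^{-2N}\E[Z^2\,|\,M]\le C\,\E\,e^{(\alpha_1/\alpha_2)N\kappa(w)}=O(1),
\]
by the Chernoff bound $\P(N\kappa(w)>s)\le2e^{-s}$. By the Paley--Zygmund
inequality, $Z\ge q^N/2$ with probability bounded away from zero. Also
$\E(Z-Z_\epsilon)=o(q^N)$ for every $\epsilon>0$. So $\alpha$ is not
condensed, and $\ac\ge\alpha_2$.

Let $r$ be large. For $w\ge r^{-2}$,
\[
\kappa(w)\ge t\big(\log(qt)-1\big)\ge w\,(r\log2-2\log r-1),
\]
while $\log(1+w^k)\le\log(1+w^2)\le w\log2$. For $w\le r^{-2}$, we have
$\kappa''\ge1/(4t)\ge r^2/8$. There $\kappa(w)\ge r^2w^2/16$, while
$\log(1+|w|^k)\le w^2$. Thus $\ac\ge r-O(\log r)$. With \eqref{eq:ex1},
this proves Theorem~\ref{thm:main}(b).

Finally let $r=1$ and let $k$ be large, so that $\kappa=\phi$. For
$|w|\le1-k^{-1/2}$, we have $\log(1+|w|^k)\le w^2/2\le\kappa(w)$. For
larger $|w|$, we have $\kappa(w)\ge\log2-O(k^{-1/2}\log k)$ and
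$\log(1+|w|^k)\le\log2$. Thus $\ac\ge1-O(k^{-1/2}\log k)$. With
\eqref{eq:ex2}, this completes the proof of Theorem~\ref{thm:boolean}.
\qed

\end{document}
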